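\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\newcommand{\Real}{\mathbb R}
\newcommand{\Cat}{\mathcal C}
\newcommand{\tmin}{\theta_{\min}}
\newcommand{\tmax}{\theta_{\max}}

\begin{document}

\title{Minimum-time velocity planning for fleets with prescribed precedences:
the lattice defect is the approximation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several vehicles move from rest to rest on assigned paths, under
position-dependent bounds on speed, acceleration and braking. An arbitrary
list of precedences couples their motions, and the last arrival time is to be
minimized. The paths are assembled from a fixed finite catalogue of segments.
For every catalogue, we determine the threshold of polynomial-time
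approximability. It is the \emph{lattice defect} of one vehicle: the
slow-down needed to make every pointwise minimum, or else every pointwise
maximum, of feasible timetables feasible again. Every larger ratio is attained
in polynomial time, and every smaller one is NP-hard. For identical segments
with constant bounds, we compute the threshold exactly when acceleration and
braking are equally limited, and show that in general it has order
$1+(\rho\rho')^{1/4}$, where $\rho,\rho'$ are the acceleration and braking
distances measured in segments. It tends to $1$ when either distance tends to
zero and the other is fixed.
\end{abstract}

\section{Introduction}

The motion of a fleet of robots, cars or trains is commonly planned in two
stages:
\begin{itemize}
\item[1.] a discrete stage assigns a path to each vehicle and decides who goes
first wherever two paths interfere;
\item[2.] a velocity planning stage chooses speed laws that carry out these
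decisions in minimum time.
\end{itemize}
This is a multi-vehicle form of the path-velocity decomposition~\cite{KZ}.
The present paper concerns the second stage.

For one vehicle, this stage was solved by Consolini, Laurini, Locatelli and
Minari~\cite{CLLM}. If $w(s)$ is the squared speed at position $s$, the problem
reads
\begin{equation}\label{eq:single}
\min\int w(s)^{-1/2}\,ds,\qquad
0\le w\le\mu,\qquad \alpha^-\le w'\le\alpha^+,
\end{equation}
where $\mu$ accounts for the limits on speed and normal acceleration. They show
that the feasible set is a lattice and that its greatest element is optimal for
every order reversing objective.

A fleet without acceleration bounds has a similar structure. Its passing times
obey difference constraints, so one schedule is earliest for all vehicles
(see~\cite{Honig}, and~\cite{GOL} for a geometric treatment). The structure is
lost when several vehicles and acceleration bounds are present together. Jung
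and Ghrist~\cite{JG} show that continua of Pareto optima can then appear. Peng
and Akella~\cite{PA} formulate coordination as a mixed integer nonlinear
program, whose continuous subproblems they study for convexity under additional
assumptions~\cite{PA2}. Reference~\cite{AQF} uses time discretization and mixed
integer linear programming. The recent method of~\cite{YSL} keeps the passing
order fixed, is complete, and handles a thousand vehicles. None of these works
determines how closely the optimum can be approached in polynomial time.

We show that the answer is given exactly by the extent to which the lattice
property fails. The pointwise minimum of feasible timetables of a vehicle need
not be feasible, but it becomes so if the clock is slowed down enough. Let
$R_\wedge$ be the slow-down factor needed in the worst case, and let $R_\vee$
be its analogue for the maximum. We call $R^*=\min\{R_\wedge,R_\vee\}$ the
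lattice defect. Its definition involves only one vehicle.

{\bf Statement of contribution:}
We consider rest-to-rest motions, arbitrary precedences, and paths built from a
fixed finite catalogue of segments, each with data as in~\eqref{eq:single}.
\begin{itemize}
\item For every catalogue, the minimum completion time can be approximated in
polynomial time within any ratio above $R^*$, while any ratio below $R^*$ is
NP-hard (Theorem~\ref{thm:main}). The algorithm computes the least solution of
a system of monotone constraints and slows it down. Unless P${}={}$NP, no
polynomial-time method has a worst-case ratio below $R^*$.
\item For identical segments with constant bounds, we evaluate or closely
bracket $R^*$ (Theorem~\ref{thm:uniform}). Its order is governed by the
geometric mean of the acceleration and braking limits. In particular, however
weak one limit is, the problem is almost exactly solvable once the other is
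strong enough.
\end{itemize}

Some of the tools come from constraint satisfaction. The iteration that finds
the least solution is the one for max-closed constraints of Jeavons and
Cooper~\cite{JC}. Closure under minimum or maximum also appears in the
classification of exact temporal constraint problems over the
integers~\cite{BMM}. The decoding of small sets of labels in the reduction
follows an idea of Austrin, Guruswami and H\aa stad~\cite{AGH}. The steps
specific to vehicles are a proof that the defect is always visible on three
consecutive checkpoints, and a construction that turns any such local
obstruction into a delay of the entire fleet by almost the same factor.

\emph{Notation}: The symbols $\wedge$, $\vee$ and $\le$ are applied pointwise
to functions and entrywise to vectors.

\emph{Paper organization}: Section~\ref{sec:form} defines the problem,
Section~\ref{sec:main} states the results, Section~\ref{sec:ex} illustrates
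them, and Section~\ref{sec:proofs} contains the proofs.

\section{Problem formulation}\label{sec:form}

A \emph{segment type} consists of a length $\ell>0$ and measurable functions
$\mu,\alpha^+,\alpha^-$ on $[0,\ell]$, such that $\mu$, $\alpha^+$ and
$-\alpha^-$ are bounded above and below by positive constants. A
\emph{catalogue} $\Cat$ is a finite nonempty set of types, for instance a
straight piece, some curves and some ramps.

A \emph{path} is a concatenation of $m\ge1$ segments with types in $\Cat$. Its
\emph{checkpoints} are the ends $0=s_0<\dots<s_m$ of the segments
$I_k=[s_{k-1},s_k]$. At a junction, $\mu$ takes the smaller of its two values.
A \emph{profile} is a Lipschitz function $w$ on $[0,s_m]$ with
\[
w(0)=w(s_m)=0,\qquad 0\le w\le\mu,\qquad
\alpha^-\le w'\le\alpha^+\ \text{ almost everywhere}.
\]
A \emph{motion} is a nondecreasing $C^1$ function $x:\Real\to[0,s_m]$, equal to
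$0$ near $-\infty$ and to $s_m$ near $+\infty$, such that $\dot x^2=w(x)$ for
some profile $w$. Thus the vehicle may wait where its speed is zero. For
constant bounds, the condition on $w'$ means
$\alpha^-/2\le\ddot x\le\alpha^+/2$.

\begin{dfntn}
A \emph{timetable} of a path is a nondecreasing vector of departure and arrival
times
\[
z=(d_0,a_1,d_1,\dots,a_{m-1},d_{m-1},a_m)
\]
for which some motion satisfies $x(d_k)=s_k$ and $x(a_k)=s_k$ for all its
entries.
\end{dfntn}

An instance consists of one path for each vehicle, given as a list of types,
and a list of \emph{precedences} $(i,k,i',k')$. Such a precedence forbids
vehicle $i'$ to leave its checkpoint $k'$ before vehicle $i$ has reached its
checkpoint $k$. It expresses, for instance, the order in which two conflicting
segments are used. The problem is
\begin{subequations}\label{eq:fleet}
\begin{align}
\min\quad&\max_i\ a^i_{m_i}\\
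&z^i\ge0\ \text{ is a timetable of path } i, &&\text{for every vehicle } i,\\
&a^i_k\le d^{i'}_{k'}, &&\text{for every precedence } (i,k,i',k').
\end{align}
\end{subequations}
A feasible solution is a \emph{plan}, and its objective value is its
\emph{makespan}. We consider instances that have a plan. The catalogue is fixed
and is not part of the input.

\section{Main Results}\label{sec:main}

Let $R_\wedge$ be the infimum of the numbers $R\ge1$ such that, for every path
and every finite family $z^{(1)},\dots,z^{(n)}$ of timetables of that path,
\[
R\cdot\bigl(z^{(1)}\wedge\dots\wedge z^{(n)}\bigr)
\]
is a timetable. Define $R_\vee$ in the same way with $\vee$. The \emph{lattice
defect} of $\Cat$ is
\[
R^*=\min\{R_\wedge,R_\vee\}.
\]

\begin{thrm}\label{thm:main}
For every catalogue, $1<R^*<\infty$, and the following statements hold.
\begin{enumerate}
\item[i.] For every $R>R^*$, there is a polynomial-time algorithm that finds a
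plan for Problem~\eqref{eq:fleet} with makespan at most $R$ times the optimum.
If $R>R_\wedge$, it can find a plan $z$ such that $z\le Rz'$ entrywise for every
plan $z'$.
\item[ii.] For $1\le R<R^*$, it is NP-hard to approximate
Problem~\eqref{eq:fleet} within ratio $R$, even if each path is a copy of one of
two fixed paths.
\end{enumerate}
\end{thrm}

Call a catalogue \emph{uniform} if it has one type, of length $\delta$, with
constant data $\mu=V^2$, $\alpha^+$, $\alpha^-$. The numbers
$V^2/(\delta\alpha^+)$ and $V^2/(\delta|\alpha^-|)$ are the distances, in
segments, needed to reach full speed and to stop from it. Let $\rho$ be the
smaller and $\rho'$ the larger of the two, and set
\[
\tau(\rho)=\begin{cases}1+\rho,&\rho\le1,\\ 2\sqrt\rho,&\rho\ge1,\end{cases}
\qquad\qquad
\Gamma=\left(\frac{4\rho'}{\sqrt{8+8\rho'/\rho}-3}\right)^{1/2}.
\]

\begin{thrm}\label{thm:uniform}
For a uniform catalogue, the following statements hold.
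\begin{enumerate}
\item[i.] $R^*\ge\tau(\rho)$, with equality if $\rho=\rho'$ or $\rho'\le1$.
\item[ii.] $\Gamma\le R^*\le\sqrt{\Gamma^2+8}$, and
$(2\rho\rho')^{1/4}\le\Gamma\le2(\rho\rho')^{1/4}$.
\item[iii.] If $\rho'\ge1$, then $R^*\le1+2\rho\rho'$.
\end{enumerate}
\end{thrm}

\emph{Proofs of the results.} The bounds $1<R^*<\infty$ follow from
Proposition~\ref{prop:local}. The two parts of Theorem~\ref{thm:main} follow
from Propositions~\ref{prop:alg} and~\ref{prop:hard}.
Theorem~\ref{thm:uniform} is proved at the end of Section~\ref{sec:proofs}.

\begin{rmrk}
The algorithm contains a finite table that depends on $\Cat$ and $R$. The
precedences in part ii.\ are unrestricted: no hardness is claimed for the
subclass of instances that arise from a planar map.
\end{rmrk}

\section{Examples}\label{sec:ex}

As a first example, take $\delta=V=1$, $|\ddot x|\le1$ and a path of three
segments. A vehicle can start late and never stop, or start early and wait at
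$s_1$. This gives the timetables
\[
z=(2,\ 3.5,\ 3.5,\ 4.5,\ 4.5,\ 6),\qquad z'=(0,\ 2,\ 3.5,\ 5,\ 5,\ 6.5).
\]
Their minimum asks the vehicle to wait at $s_1$ and then to cross $I_2$ in time
$1$, whereas $1.5$ is needed from rest. Here $\rho=\rho'=1/2$, and the theorems
show that $3/2$ is precisely the approximation threshold for fleets of these
vehicles.

As a second example, take the constants $V=36.1$, $\alpha^+=4$ and
$\alpha^-=-10.5$ of the first example of~\cite{CLLM}, on straight segments of
length $5$. Then $\rho\approx24.8$, $\rho'\approx65.2$ and $10.4<R^*<10.9$.

As a third example, suppose that ten segments are needed to reach full speed.
If braking also takes ten segments, then $R^*=2\sqrt{10}\approx6.3$. If it takes
a hundredth of a segment, then $1.01\le R^*\le1.2$, although stopping at every
checkpoint still loses a factor greater than $6$ on a long path.

\section{Proofs}\label{sec:proofs}

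Let $\mu_{\min},\mu_{\max}$ be positive bounds for $\mu$, and
$\alpha_{\min},\alpha_{\max}$ for $|\alpha^\pm|$, over the catalogue. Put
\[
\theta_k(w)=\int_{I_k}w^{-1/2}\,ds,
\]
and call a profile \emph{finite} if all $\theta_k(w)$ are finite. We use the
following elementary facts.
\begin{itemize}
\item The profiles of a path form a convex set that contains $0$. As
in~\cite{CLLM}, this set is a lattice with a greatest element.
\item A motion with profile $w$ takes time at least $\theta_k(w)$ to cross
$I_k$, with equality if $w>0$ on $I_k$. Conversely, if $w$ is finite, inverting
$s\mapsto\int_0^sw^{-1/2}$ gives a motion with these crossing times. Waits can
be inserted at the zeros of $w$.
\item For $\lambda\ge1$, the \emph{dilation} $x(t/\lambda)$ of a motion is a
motion, with profile $w/\lambda^2$.
\end{itemize}

Let $h_k(s)=\mu_{\min}\wedge\alpha_{\min}\operatorname{dist}(s,\Real\setminus I_k)$.
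We call $\sum_kh_k$ the \emph{stop-and-go} profile. There are positive constants
$\tmin,\tmax$, depending only on $\Cat$, such that $\theta_k(w)\ge\tmin$ for all
profiles and $\theta_k(h_k)\le\tmax$. If an instance with $n$ segments has a
plan, the order imposed on its segments is acyclic. Running them one at a time
then gives a plan of makespan at most $n\tmax$.

The \emph{reversal} of a type has data $\mu(\ell-s)$, $-\alpha^-(\ell-s)$,
$-\alpha^+(\ell-s)$. Reversing time exchanges arrivals with departures and
$\wedge$ with $\vee$, and it preserves the optimal makespan. Hence $R_\vee$ is
the value of $R_\wedge$ for the reversed catalogue, and each statement below
about $R_\wedge$ has a mirror image for $R_\vee$.

\subsection{The defect is visible on three checkpoints}

\begin{dfntn}
Fix a path, an index $k\ge1$, and $j\in\{k,k+1\}$ with $j\le m$. The
\emph{flying set} $F_{k,j}$ consists of the pairs $(T,U)$ of positive numbers
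for which some motion satisfies
\[
x(-T)\le s_{k-1},\qquad x(0)\ge s_k,\qquad x(U)\le s_j.
\]
The \emph{standing set} $S_{k,j}$ is defined likewise, using only motions with
zero speed at $s_{k-1}$.
\end{dfntn}

By the facts above, $(T,U)\in F_{k,j}$ if and only if there is a finite profile
$w$, called a \emph{witness}, such that $\theta_k(w)\le T$ and
\begin{equation}\label{eq:witness}
w\text{ has a zero in }[s_k,s_j],\qquad\text{or}\qquad
j=k+1\text{ and }\theta_{k+1}(w)\ge U.
\end{equation}
A witness for $S_{k,j}$ must also satisfy $w(s_{k-1})=0$. Both sets are closed
under increasing $T$, decreasing $U$, and multiplying by $\lambda\ge1$. For
$j=k$, membership does not depend on $U$. Every member has $T\ge\tmin$, and the
stop-and-go profile shows that $(\tmax,U)\in S_{k,j}$ for all $U$.

\begin{prpstn}\label{prop:slack}
For every $\lambda>1$ there is $\eta>0$, depending only on $\lambda$ and $\Cat$,
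such that $(T,U)\in S_{k,j}$ implies
$(\lambda T-\eta,\lambda U+\eta)\in S_{k,j}$.
\end{prpstn}

\begin{proof}
We may assume $T\le\tmax$ and $U\ge\tmin$, because
$(T\wedge\tmax,U\vee\tmin)$ is also in $S_{k,j}$. Let $w$ be a witness, let
$c=1-\lambda^{-2}$, and let $\eta_0>0$ be the minimum over all types of
\[
\int_{I_k}\left(\mu_{\max}^{-1/2}-(\mu_{\max}+ch_k)^{-1/2}\right)ds.
\]
Put $\nu=\lambda+\eta_0/(2\tmax)$. Since $\nu^{-2}+c\le1$, the function
$\tilde w=w/\nu^2+ch_k$ is a profile. It equals $w/\nu^2$ outside the interior
of $I_k$. Convexity of $u\mapsto u^{-1/2}$ gives
$\theta_k(\tilde w)\le\nu T-\eta_0\le\lambda T-\eta_0/2$. So $\tilde w$ is a
witness for $(\lambda T-\eta_0/2,\nu U)$, and
$\nu U\ge\lambda U+\eta_0\tmin/(2\tmax)$.
\end{proof}

The next proposition says that a timetable can be checked segment by segment,
provided that each check assumes a standing start.

\begin{prpstn}\label{prop:glue}
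Let $z=(d_0,a_1,\dots,a_m)$ be nondecreasing and put $T_k=a_k-d_{k-1}$. Suppose
that, for every $k$,
\begin{itemize}
\item $(T_k,T_{k+1})\in S_{k,k+1}$, if $k<m$ and $a_k=d_k$;
\item $(T_k,1)\in S_{k,k}$, if $k=m$ or $a_k<d_k$.
\end{itemize}
Then $z$ is a timetable.
\end{prpstn}

\begin{proof}
We build the motion one segment at a time. Suppose that it is at $s_{k-1}$ at
time $d_{k-1}$, with squared speed $p$. Let
\[
\beta(s)=0\vee\Bigl(p+\int_{s_{k-1}}^s\alpha^-\Bigr),\qquad s\in I_k,
\]
be the curve of full braking. We maintain the invariant
\begin{equation}\label{eq:inv}
\beta\le\mu,\qquad\text{and either }\beta(s_k)=0\text{ or }\theta_k(\beta)\ge T_k.
\end{equation}
It holds whenever $p=0$, and in particular for $k=1$.

Let $w$ be a witness for the hypothesis at $k$. We claim that
$\beta(s_k)\le w(s_k)$. Otherwise $\beta'=\alpha^-$ on $I_k$, so $\beta-w$ is
nonincreasing and hence positive on $I_k$. Then $\beta(s_k)>0$ and
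$\theta_k(\beta)<\theta_k(w)\le T_k$, contrary to~\eqref{eq:inv}.

For $0\le\lambda\le1$, the function $w_\lambda=\beta\vee\lambda w$ satisfies the
speed and acceleration constraints on $I_k$. It starts at $p$, because
$w(s_{k-1})=0$, and ends at a value at most $w(s_k)$. The map
$\lambda\mapsto\theta_k(w_\lambda)\in(0,\infty]$ is continuous, by dominated
convergence for $\lambda>0$ and monotone convergence at $0$. Its value at $1$
is at most $T_k$. If $\theta_k(\beta)\ge T_k$, we follow a curve $w_\lambda$
with $\theta_k(w_\lambda)=T_k$. Otherwise $\beta(s_k)=0$, and we follow $\beta$
and wait at $s_k$. In both cases the vehicle is at $s_k$ at time $a_k$, with
squared speed at most $w(s_k)$.

If $k=m$ or $a_k<d_k$, then $w(s_k)=0$. The vehicle can wait, and the next step,
if any, has $p=0$. In the remaining case, the next braking curve $\tilde\beta$
satisfies $\tilde\beta\le w\le\mu$ on $I_{k+1}$. If $\tilde\beta(s_{k+1})>0$,
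then $w>0$ on $I_{k+1}$, and~\eqref{eq:witness} gives
$\theta_{k+1}(\tilde\beta)\ge\theta_{k+1}(w)\ge T_{k+1}$. So the invariant is
preserved.
\end{proof}

\begin{prpstn}\label{prop:local}
$R_\wedge$ is the infimum of the numbers $R\ge1$ such that
$RF_{k,j}\subseteq S_{k,j}$ for all paths and all $k,j$. Moreover,
$1<R_\wedge\le\tmax/\tmin$.
\end{prpstn}

\begin{proof}
Assume the inclusions, and let $z$ be the minimum of finitely many timetables.
For each $k$, consider the one that attains the entry $a_k$ of $z$. Its other
entries are at least those of $z$, so its motion satisfies
\[
x(d_{k-1})\le s_{k-1},\quad x(a_k)=s_k,\quad x(d_k)\le s_k,\quad
x(a_{k+1})\le s_{k+1},
\]
the last two when $k<m$. Thus $z$ satisfies the hypotheses of
Proposition~\ref{prop:glue} with $F$ in place of $S$, and $Rz$ is a timetable.

Conversely, suppose that $R$ has the property in the definition of $R_\wedge$,
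and let $(T,U)\in F_{k,j}$. Since $F_{1,j}=S_{1,j}$, assume $k\ge2$. There is a
timetable $z$ with $d_{k-1}\ge-T$, $a_k\le0$ and, if $j<m$, $d_j\ge U$. Let $z'$
be a stop-and-go timetable that reaches $s_{k-1}$ before all entries of $z$ and
leaves it after all of them. A motion for $R(z\wedge z')$ waits at $s_{k-1}$ and
then follows $Rz$. Hence $R(T,U)\in S_{k,j}$.

The upper bound follows from $T\ge\tmin$ and $(\tmax,U)\in S_{k,j}$. For the
lower bound, let $w^*$ be the greatest profile of a path of three segments.
Then $(\theta_2(w^*),1)\in F_{2,3}$. Every member of $S_{2,3}$ has
$T\ge\theta_2(w^*\wedge\alpha_{\max}|s-s_1|)$, and this exceeds $\theta_2(w^*)$
because $w^*(s_1)>0$.
\end{proof}

\subsection{The algorithm}

\begin{prpstn}\label{prop:alg}
For every $R>R_\wedge$, one can compute in polynomial time a plan $z$ such that
$z\le Rz'$ for every plan $z'$.
\end{prpstn}

\begin{proof}
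We may take $R$ rational. By Propositions~\ref{prop:slack}
and~\ref{prop:local}, there is a rational $\eta\in(0,\tmin/3]$ such that, for all
paths and indices,
\begin{equation}\label{eq:robust}
(T,U)\in F_{k,j}\ \Longrightarrow\ R\,(T-\eta,\ U+\eta)\in S_{k,j}.
\end{equation}
Introduce a nonnegative integer $A_k$ or $D_k$ for each entry of each timetable,
and write
\[
T_k=\eta(A_k-D_{k-1}+1),\qquad U_k=\eta(A_{k+1}-A_k-1).
\]
Impose the following constraints:
\begin{itemize}
\item[(a)] $A_k\le D_k$, and $A^i_k\le D^{i'}_{k'}$ for every precedence;
\item[(b)] $(T_k,\ U_k\vee\eta)\in F_{k,k+1}$ for $k<m$;
\item[(c)] $(T_k,1)\in F_{k,k}$, if $k=m$ or $A_k<D_k$.
\end{itemize}

For every plan $z'$, the vector $\lfloor z'/\eta\rfloor$ is a solution. Indeed,
(a) is clear. We have $U_k\ge\tmin-2\eta\ge\eta$, and the motion satisfies
$x(\eta D_{k-1})\le s_{k-1}$, $x(\eta(A_k+1))\ge s_k$ and
$x(\eta A_{k+1})\le s_{k+1}$, which gives (b). If $k=m$ or $A_k<D_k$, the motion
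stops at $s_k$, which gives (c).

Call the right-hand variable the \emph{head} of a constraint (a), and call $A_k$
the head of (b) and (c). Each constraint remains true when variables other than
its head are lowered. Start from the zero vector and, while some constraint
fails, increase its head by one. The current vector stays below every solution:
if it is below a solution and agrees with it at the head of a constraint, then
that constraint holds. So the process ends at the least solution. With $n$
segments, some solution has all entries at most $n\tmax/\eta$, so there are
$O(n^2)$ increments.

The constraints can be tested with a finite table. Let $y$ be a checkpoint at
distance at least $\mu_{\max}/\alpha_{\min}$ from $[s_{k-1},s_j]$. A witness $w$
can be replaced by $w\wedge\alpha_{\min}|s-y|$, and then by the stop-and-go
profile on the far side of $y$. Hence $F_{k,j}$ depends only on a bounded number
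of neighbouring segments, and finitely many different sets occur. Membership is
automatic for $T\ge\tmax$. For each of the finitely many smaller positive
multiples $T$ of $\eta$, the admissible multiples $U$ of $\eta$ are described by
one threshold, possibly infinite.

Let $z$ be $R\eta$ times the least solution. It satisfies the precedences, and
$z\le Rz'$ for every plan $z'$. By (b) and (c), $T_k\ge\tmin$ for all $k$. So the
vector of each vehicle is nondecreasing, and $U_k\ge\eta$. The time that $z$
allots to $I_k$ is $R(T_k-\eta)$. If $A_k=D_k$, the time it allots to $I_{k+1}$
is $R(U_k+\eta)$. By~\eqref{eq:robust} and Proposition~\ref{prop:glue}, $z$ is a
plan.
\end{proof}

For $R>R_\vee$, apply the proposition to the reversed instance. This proves
part \textit{i.} of Theorem~\ref{thm:main}.

\subsection{The lower bound}

We first obtain a test from a pair that violates $RF_{k,j}\subseteq S_{k,j}$.
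Flying vehicles can follow a clock that ticks at intervals $e$. Standing
vehicles force a mean interval of at least $re$, even if the clock ticks
irregularly. The proof is a discrete maximum principle.

\begin{prpstn}\label{prop:block}
Let $1\le r<R_\wedge$. There are a path and indices $k\ge2$ and $j$ such that,
for every small enough $e>0$, there are positive integers $p,q$ with the
following properties.
\begin{enumerate}
\item[i.] $(ep,eq)\in F_{k,j}$.
\item[ii.] Let $L$ be large enough and $\phi(0)\le\dots\le\phi(L)$. Suppose that,
for every $i$ with $p\le i\le L-q$, some motion with zero speed at $s_{k-1}$
satisfies
\[
x(\phi(i-p))\le s_{k-1},\qquad x(\phi(i))\ge s_k,\qquad x(\phi(i+q))\le s_j.
\]
Then $\phi(L)-\phi(0)\ge reL$.
\end{enumerate}
\end{prpstn}

\begin{proof}
Choose $r<r_1<r_2<R_\wedge$. By Proposition~\ref{prop:local}, there is
$(T,U)\in F_{k,j}$, on some path, with $r_2(T,U)\notin S_{k,j}$. Necessarily
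$k\ge2$. Proposition~\ref{prop:slack} with $\lambda=r_2/r_1$ yields a pair
\[
(T',U')\notin S_{k,j},\qquad T'>r_1T,\qquad 0<U'<r_1U.
\]
Put $p=\lceil T/e\rceil$ and $q=\lfloor U/e\rfloor$. For small $e$, part
\textit{i.} holds, $r_1ep<T'$ and $r_1eq>U'$. Choose $\gamma\in(0,1)$, and then
an integer $c\ge p+q$, such that
\[
r_1ep\,\gamma^{-p}\le T',\qquad r_1eq\,\gamma^{q}\ge U',\qquad
r_1e(p+q)\gamma^{c-p-q}<\tmin.
\]
Set $\sigma_i=1\wedge\gamma^{\,i-L+c}$ and $B(i)=r_1e\sum_{0\le l<i}\sigma_l$.
Let $i$ minimize $\phi-B$ on $\{0,\dots,L\}$.

If $p\le i\le L-q$, then
\begin{align*}
\phi(i)-\phi(i-p)&\le B(i)-B(i-p)\le\sigma_iT',\\
\phi(i+q)-\phi(i)&\ge B(i+q)-B(i)\ge\sigma_iU'.
\end{align*}
So $\sigma_i(T',U')\in S_{k,j}$. Dilation by $1/\sigma_i$ gives a contradiction.

If $i>L-q$, let $l=L-q-p$. The hypothesis at $L-q$ gives
$\phi(i)-\phi(l)\ge\tmin>B(i)-B(l)$, which contradicts the choice of $i$.

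Hence $i<p$, and $\phi(L)-\phi(0)\ge B(L)-B(i)\ge r_1e(L-c-p)$. This is at least
$reL$ for large $L$.
\end{proof}

We reduce from Label Cover. An instance is a bipartite graph with sides $X,Y$, an
alphabet $\Sigma$, and a map $\pi_{xy}:\Sigma\to\Sigma$ for each edge $xy$. A
labeling $f:X\cup Y\to\Sigma$ satisfies $xy$ if $\pi_{xy}(f(x))=f(y)$. The PCP
theorem~\cite{ALMSS} and parallel repetition~\cite{Raz} give the following
result. \emph{For every integer $K\ge2$ there is an alphabet for which it is
NP-hard to distinguish instances in which some labeling satisfies all edges from
instances in which every labeling satisfies less than a fraction $K^{-2}$ of
them.}

\medskip\noindent\emph{Constants.}
Fix $1\le r<R^*$. Apply Proposition~\ref{prop:block} to $\Cat$ and to its
reversal, with common values $e\le\tmax$ and $L$. Given $K$, put
\[
N=|\Sigma|,\qquad Q=KreL,\qquad W=KN.
\]
Let $\Delta$ be a multiple of $W$ with $(\Delta-W)\tmin\ge Q(W+N)$, and let
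$M=K\Delta$.

\medskip\noindent\emph{Nodes.}
A \emph{node} is a pair $(y,Z)$ with $y\in X\cup Y$ and $Z\subseteq\Sigma$. It is
\emph{left} if $y\in X$ and \emph{right} if $y\in Y$. It is a \emph{root} if
$Z=\Sigma$, and \emph{small} if $|Z|<K$. Each node has a list of $K$
\emph{children}. For a small node these are $K$ copies of itself. Otherwise, fix
$K$ distinct elements of $Z$; each child is obtained by deleting one of them.
Nodes $(x,Z)$ and $(y,Z')$ are \emph{in conflict} if $xy$ is an edge and
$\pi_{xy}(Z)\cap Z'=\emptyset$.

\medskip\noindent\emph{Clocks and vehicles.}
We use auxiliary time variables, called \emph{ticks}, which are eliminated below.
Each node $v$ has ticks $t_v(0),\dots,t_v(M)$. \emph{Round} $n$ of $v$ runs from
$t_v(n)$ to $t_v(n+1)$. It contains $K$ successive \emph{blocks} of ticks, one
for each child:
\[
t_v(n)\le\phi_1(0)\le\dots\le\phi_1(L)\le\phi_2(0)\le\dots\le\phi_K(L)\le t_v(n+1).
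\]
Let $v$ be a left node, and let $\phi$ be the block of its child $u$ in round
$n$. For each $i$ with $p\le i\le L-q$, create a vehicle on a copy of the path of
Proposition~\ref{prop:block}, subject to
\begin{equation}\label{eq:vehicle}
\phi(i-p)\le d_{k-1},\qquad a_k\le\phi(i),\qquad \phi(i+q)\le d_j,\qquad
a_{k-1}\le t_u(n+1).
\end{equation}
The third inequality is omitted if $j=m$. The fourth forces a stop when the
child is far ahead of $v$.

For right nodes, perform the same construction in the reversed catalogue and
then reverse time: reverse the paths and the inequalities, exchange arrivals with
departures, and number the ticks backwards.

Finally, add reference ticks $t_0(0),\dots,t_0(M)$ and require
\begin{align}
&t_v(n)\le t_0(n)\le t_{v'}(n)
&&\text{for $v$ left and $v'$ right},\label{eq:ref}\\
&t_v(n)=t_0(n)&&\text{for every root $v$},\label{eq:root}\\
&t_v(n+\Delta)\le t_{v'}(n)
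&&\text{for $v$ left and $v'$ right in conflict, } n\le M-\Delta.\label{eq:conf}
\end{align}

\noindent\emph{Elimination of the ticks.}
Impose a precedence $a\le d$ whenever a chain of the above inequalities leads
from the arrival $a$ to the departure $d$ through ticks only. Every solution with
ticks satisfies these precedences. Conversely, given a plan, set each tick equal
to the largest arrival from which such a chain leads to it, or to $0$ if there is
none. All inequalities then hold, and all ticks lie between $0$ and the makespan.
This gives an instance of Problem~\eqref{eq:fleet} in polynomial time.

\begin{prpstn}\label{prop:yes}
The instance always has a plan. If a labeling satisfies all edges, there is a
plan of makespan at most $L(Ke+\tmax)(M+2\Delta)+C$, where $C$ does not depend on
$K$ or on the graph.
\end{prpstn}

\begin{proof}
Let $f$ satisfy all edges, and call $(y,Z)$ \emph{active} if $f(y)\in Z$. Roots
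are active, and two nodes in conflict are never both active. An active node has
at most one inactive child, and an inactive node has only inactive children.

Let $o_v=0$ for active nodes, $o_v=-\Delta$ for inactive left nodes, and
$o_v=\Delta$ for inactive right nodes. With $P=L(Ke+\tmax)$, set
\[
t_0(n)=Pn,\qquad t_v(n)=P(n+o_v).
\]
Then \eqref{eq:ref}--\eqref{eq:conf} hold. In the block of a child $u$ of $v$,
space the ticks by $e$ if $o_u=o_v$, and by $\tmax$ otherwise. At most one block
per round is of the second kind, so the blocks fit in the round.

Consider a left node; right nodes are symmetric. In a block of the first kind,
each vehicle follows a fixed motion given by part \textit{i.} of
Proposition~\ref{prop:block}, translated by $\phi(i)$. This satisfies the first
three inequalities of~\eqref{eq:vehicle}. The fourth holds because
$a_{k-1}\le\phi(i)\le t_v(n+1)=t_u(n+1)$. In a block of the second kind, each
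vehicle uses the stop-and-go profile. It reaches $s_{k-1}$ before the earliest
tick of the instance, crosses $I_k$ during $[\phi(i-p),\phi(i)]$, and leaves
$s_k$ after the latest tick. Again~\eqref{eq:vehicle} holds.

All ticks lie in an interval of length $P(M+2\Delta)$, and the motions need only
a constant time outside it. A translation makes all entries nonnegative.

For an arbitrary graph, declare only the roots active and take $P=KL\tmax$. Two
roots are never in conflict, so the same construction gives a plan.
\end{proof}

\begin{prpstn}\label{prop:no}
If every labeling satisfies less than a fraction $K^{-2}$ of the edges, then
every plan has makespan at least $QM(1-1/K)^2$.
\end{prpstn}

\begin{proof}
Fix a plan and its ticks. Every round lasts at least $\tmin$, since some vehicle
crosses a segment during it.

Let $v$ be a left node. If a child $u$ has $t_u(n+1)<t_v(n)$, then
\eqref{eq:vehicle} gives $a_{k-1}<d_{k-1}$ for all vehicles of its block in round
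$n$. They all stop at $s_{k-1}$, so the block lasts at least $reL$ by
Proposition~\ref{prop:block}. Therefore
\begin{equation}\label{eq:support}
t_v(n+1)-t_v(n)<Q\ \Longrightarrow\ t_u(n+1)\ge t_v(n)\ \text{ for some child $u$ of $v$}.
\end{equation}

Suppose, for a contradiction, that there are $n_0$ and $n_1=n_0+W\le M-\Delta$
with
\begin{equation}\label{eq:fast}
t_0(n_1)-t_0(n_0)<Q(W-N).
\end{equation}
For $n_0\le n\le n_1$, put $\psi_v(n)=t_v(n)-t_0(n_0)-Q(n-n_0)$.
By~\eqref{eq:ref}, every left node has $\psi_v(n_1)<-NQ$.

Fix $x\in X$. Its root has $\psi(n_0)=0$. Suppose that $v=(x,Z)$ is not small,
that $|Z|=N-i$, and that $\psi_v(n)\ge-iQ$ for some $n\in[n_0,n_1]$. Since
$\psi_v(n_1)<-NQ$, there is a first index $l\in[n,n_1)$ with
$\psi_v(l+1)<\psi_v(l)$. By~\eqref{eq:support}, some child $u$ satisfies
\[
\psi_u(l+1)\ge\psi_v(l)-Q\ge-(i+1)Q.
\]
Repeating this step, we reach a small node $v_x=(x,Z_x)$ and an index
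$n_x\in[n_0,n_1]$ such that
\[
t_{v_x}(n_x)\ge t_0(n_0)-NQ.
\]
Condition~\eqref{eq:fast} is invariant under time reversal. So, for each
$y\in Y$, the mirror argument gives a small node $v_y=(y,Z_y)$ and
$n_y\in[n_0,n_1]$ such that
\[
t_{v_y}(n_y)\le t_0(n_1)+NQ.
\]
If $v_x$ and $v_y$ were in conflict, then~\eqref{eq:conf} would give
\[
(\Delta-W)\tmin\le t_{v_x}(n_y+\Delta)-t_{v_x}(n_x)
\le t_{v_y}(n_y)-t_{v_x}(n_x)<Q(W+N),
\]
contrary to the choice of $\Delta$. Thus $\pi_{xy}(Z_x)\cap Z_y\ne\emptyset$ for
every edge. Labels chosen independently and uniformly from these sets satisfy
each edge with probability at least $K^{-2}$. This contradicts the hypothesis.

Hence~\eqref{eq:fast} never holds. Summing over the $(M-\Delta)/W$ consecutive
windows gives
\[
t_0(M-\Delta)-t_0(0)\ge Q(1-1/K)(M-\Delta)=QM(1-1/K)^2.\qedhere
\]
\end{proof}

\begin{prpstn}\label{prop:hard}
For $1\le R<R^*$, approximating Problem~\eqref{eq:fleet} within ratio $R$ is
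NP-hard, even with copies of only two fixed paths.
\end{prpstn}

\begin{proof}
Take $r\in(R,R^*)$. The quotient of the bounds in Propositions~\ref{prop:no}
and~\ref{prop:yes} is
\[
\frac{KreL\,(1-1/K)^2}{L(Ke+\tmax)(1+2/K)+C/M}.
\]
It tends to $r$ as $K\to\infty$, so it exceeds $R$ for some fixed $K$. An
$R$-approximation would then distinguish the two cases of Label Cover.
\end{proof}

\subsection{Uniform catalogues}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Choose units with $\delta=V=1$. Since reversal preserves $R^*$, we may assume
$\alpha^+=1/\rho$ and $\alpha^-=-1/\rho'$. Thus $-b\le\ddot x\le g$, where
$g=1/(2\rho)\ge b=1/(2\rho')$. We use Proposition~\ref{prop:local} and measure
positions from $s_{k-1}$, so that $I_k=[0,1]$. Standing witnesses are completed
by stop-and-go motion where we do not specify them.

Note that $\tau(\rho)=\int_0^1(1\wedge(s/\rho))^{-1/2}ds\le1+\rho$. For a
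function $0\le u\le1$, the inequality $y\vee y'\le y+y'-1$ for $y,y'\ge1$ gives
\begin{equation}\label{eq:start}
\theta_k\bigl(u\wedge(s/\rho)\bigr)\le\theta_k(u)+\tau(\rho)-1.
\end{equation}
Since $T\ge1$ on flying sets, it follows that
\begin{equation}\label{eq:kk}
\tau(\rho)F_{k,k}\subseteq S_{k,k}.
\end{equation}

\emph{Part i.} In the middle of a long path, $(1,1)\in F_{k,k+1}$. Crossing $I_k$
from rest takes at least $\tau(\rho)$, so $R_\wedge\ge\tau(\rho)$. Likewise
$R_\vee\ge\tau(\rho')$. The function $1\wedge(s/\rho')\wedge((2-s)/\rho')$ on
$[0,2]$ shows that $(\tau(\rho'),U)\in S_{k,k+1}$ for all $U$.
With~\eqref{eq:kk}, this gives $R_\wedge\le\tau(\rho')\le R_\vee$. Hence
$R^*=R_\wedge$, and $R^*=\tau(\rho)$ if $\rho=\rho'$. If $\rho'\le1$, the
function $1\wedge(s/\rho)\wedge((2-s)/\rho')$ crosses $I_k$ in time $\tau(\rho)$,
and the same argument gives $R_\wedge\le\tau(\rho)$.

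\emph{Part ii.} The bounds on $\Gamma$ follow from
$\sqrt\kappa\le\sqrt{8+8\kappa}-3\le\sqrt{8\kappa}$ for $\kappa\ge1$. They also
give $c:=b\Gamma^2/2\le1$. The number $\Gamma$ satisfies
$(2gb-b^2/4)\Gamma^4-3b\Gamma^2=1$. With $v_0=1/\Gamma+b\Gamma/2$, this reads
\[
(g\Gamma-v_0)^2=(g+b)(g\Gamma^2-2).
\]
Hence $\Gamma^2\ge2/g=4\rho$, and then $g\Gamma\ge v_0$. The same identity shows
that the speed law
\[
v(t)=g(t+\Gamma)\wedge(v_0-bt),\qquad-\Gamma\le t\le0,
\]
covers distance exactly $1$. It starts from rest and ends with speed $v_0$. Being
concave, it is at most $2/\Gamma$.

Suppose that $(R,R)\in S_{k,k+1}$ with $R<\Gamma$. Dilate the corresponding
motion by $\Gamma/R$, and delay it so that it reaches $s_k$ at time $0$. Since
$x(\Gamma)\le2$, its speed at time $0$ is at most $v_0$. It leaves $s_{k-1}$ from
rest no earlier than $-\Gamma$, with acceleration at most some $g'<g$. Its speed
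on $I_k$ is therefore at most $g'(t+\Gamma)\wedge(v_0-bt)$, whose integral is
less than $1$. This contradiction proves $R_\wedge\ge\Gamma$.

Now let $R^2=\Gamma^2+8$. Then $R\ge\tau(\rho)$, so by~\eqref{eq:kk} it suffices
to consider $(T,U)\in F_{k,k+1}$. Delay the flying motion so that it reaches
$s_k$ at time $0$, and let $y$ be its speed there. The braking bound gives
\begin{equation}\label{eq:brake}
T^{-2}\le y^2+2b,\qquad
\frac1T-\frac{bT}2\le y\le\frac1t+\frac{bt}2\quad(0<t\le U).
\end{equation}
Let the standing vehicle follow $v$, dilated to duration $RT$, and then brake
fully. Its speed is at most $2/(RT)\le1$, and it passes $s_k$ with speed
$v_1=(1+c)/(RT)$. By~\eqref{eq:brake}, $v_1^2\le(y^2+2b)/2\le y^2\vee2b$, so it
stops within the path. It remains to check that
$v_1Rt-b(Rt)^2/2\le1$ for $0<t\le U$.

If $\xi=t/T\le1$, then $RT\ge\Gamma$ bounds the left side by
$(1+c)\xi-c\xi^2=1-(1-\xi)(1-c\xi)\le1$. If $T\le t\le U$, then $T\ge1$
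and~\eqref{eq:brake} give
\[
Rv_1=\frac1T+\frac{b\Gamma^2}{2T}\le\frac1t+\frac{bt}2(2+\Gamma^2)
\le\frac1t+\frac{bR^2t}2,
\]
which is the required inequality. So $R(T,U)\in S_{k,k+1}$.

\emph{Part iii.} Let $R=1+2\rho\rho'$, and let $w$ be a witness for
$(T,U)\in F_{k,j}$. For $s\ge0$, put
\[
h(s)=0\vee\frac{1-s}{\rho'}\in[0,1],\qquad u=R^{-2}w+(1-R^{-2})h.
\]
The function $u$ satisfies the speed and acceleration constraints, and it equals
$w/R^2$ from $s_k$ on. Since $w\le1$, we have $u\ge(1-h)w/R^2+hw$. By convexity,
\[
u^{-1/2}\le\bigl(R-(R-1)h\bigr)w^{-1/2}\le Rw^{-1/2}-(R-1)h.
\]
Hence $\theta_k(u)\le RT-(R-1)/(2\rho')=RT-\rho$. By~\eqref{eq:start}, the
function $u\wedge(s/\rho)$ gives a witness for $R(T,U)\in S_{k,j}$.
\end{proof}

\end{document}
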